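\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\dd{{\rm d}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Hidden Semimartingale in Low Noise: Filtration, Likelihood and
Approximation of BSDE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A process $Y$ with known initial value is observed in independent white
Gaussian noise of known level $\eps\to0$. We suppose only that $Y$ is a
semimartingale of class ${\cal H}^2$: it may be non-Markov, degenerate and
discontinuous. We prove that, on average over time, the conditional law of
$Y_t$ is asymptotically Gaussian with covariance $\eps\beta_t$, where
$\beta_t$ is the volatility. We construct one filter, the same for all such
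$Y$, which is asymptotically equivalent to the optimal one. When $Y$ is an
It\^o process with bounded coefficients, we find the limit of the normalized
exact log-likelihood of nonlinear diffusion models, uniformly over a Lipschitz
and elliptic class which need not contain the true law. When $Y$ is an It\^o
process with square integrable coefficients and invertible volatility, we give
a necessary and sufficient condition for a Lipschitz BSDE driven by the
innovation process to converge to the BSDE driven by the hidden Wiener process.
\end{abstract}

\section{Introduction}

The theory of backward stochastic differential equations (BSDE) goes back to
Bismut \cite{B73} and, for nonlinear drivers, to Pardoux and Peng \cite{PP90};
see \cite{EPQ} for applications. We recall the setting. Given a {\it forward}
equation
\begin{align}\label{fw}
\dd Y_t=S_t\,\dd t+\beta_t\,\dd V_t,\qquad 0\le t\le T,
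\end{align}
a driver $F$ and a terminal value $\Phi$, one looks for adapted processes
$(Z,s)$ such that
\begin{align}\label{bw}
\dd Z_t=-F(t,Y_t,Z_t,s_t)\,\dd t+s_t\cdot\dd V_t,\qquad Z_T=\Phi .
\end{align}
In the Markovian case $Z_t=U(t,Y_t)$, where $U$ solves a semilinear PDE.

The approximation of $(Z,s)$ when \eqref{fw} contains an unknown parameter was
studied in \cite{KZ}. Chernoyarov and Kutoyants \cite{CK} supposed in addition
that $Y$ is {\it hidden}. After a deterministic change of scale their
observations are
\begin{align}\label{obs}
\dd X_t=Y_t\,\dd t+\eps\,\dd W_t,\qquad X_0=0,\qquad \eps\to0 .
\end{align}
Their forward equation is scalar and linear, with volatility $b(\vartheta,t)$.
Their construction rests on three points (see also \cite{K19}, \cite{K20}).
\begin{itemize}
\item {\it The optimal filter has error variance close to $\eps b$, and an
adaptive filter does as well.}
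\item {\it The likelihood separates a volatility $b$ from the true one $b_0$
by the contrast $\int (b-b_0)^2b^{-1}\dd t$.}
\item {\it The BSDE driven by the innovation process can replace \eqref{bw}.}
\end{itemize}
All three come from the Kalman--Bucy equations. A statistician who does not
know the volatility has little reason to trust a Gaussian model. We ask what
remains of these points when no model for $Y$ is given.

The first holds for {\it every} semimartingale of class ${\cal H}^2$, in any
dimension (Theorem \ref{T1}). Let $\beta_t^2$, $\beta_t\ge0$, be the density of
the absolutely continuous part of its quadratic variation, and let $\gamma_t$
be the conditional covariance of $Y_t$. Then
\[
\Ex\int_0^T\left|\eps^{-1}\gamma_t-\beta_t\right|\dd t\longrightarrow0 .
\]
Jumps, drift and singular quadratic variation do not affect the limit. The
optimal error is attained by a filter which uses only $X$ and $\eps$.

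The second holds for every It\^o process with bounded coefficients (Theorem
\ref{T2}). The log-likelihood ratio of the true law against a diffusion model
with bounded, Lipschitz, uniformly elliptic volatility $b(t,y)$, multiplied by
$\eps$, converges to
\begin{align}\label{G}
G=\frac14\int_0^T\left|b(t,Y_t)^{-1/2}\bigl(b(t,Y_t)-\beta_t\bigr)\right|^2\dd t ,
\end{align}
uniformly over the models. This gives the limit of the nonparametric MLE and
the exact error of a nonlinear filter built on a wrong volatility. It also
shows that a worst case penalized by the information in the observations
converges to a volatility control problem.

The third is not always true. For square integrable coefficients, invertible
volatility and a Lipschitz driver, Theorem \ref{T3} says exactly when it is.

Low noise filtration of diffusions with smooth coefficients was studied by
Katzur, Bobrovsky and Schuss \cite{KBS} and Picard \cite{P86}, \cite{P91}, and
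that of Markov chains in \cite{KhZ}. The closest work to Theorem \ref{T1} is
Picard \cite{P93}, where a continuous semimartingale and its quadratic
variation are estimated jointly by a self-tuning filter. The use of an
estimated volatility as the gain comes from there. We know of no earlier result
giving the optimal error without assumptions of regularity, nondegeneracy or
continuity of paths.

The expectation of \eqref{G} is an analogue of Gantert's specific relative
entropy \cite{Ga}, \cite{BB}, which is defined by sampling instead of noise.
For $b=I$ it is a quarter of the martingale Benamou--Brenier cost \cite{BBHK}.
The recent preprint \cite{Bass} computes the entropy rate of a real martingale
relative to Brownian motion under noisy sampling, in connection with the Bass
martingale. We claim no priority for the case $b=I$ or for that connection. The
difficulty in Theorem \ref{T2} lies in the nonlinear models, whose likelihood
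is not explicit and has to be evaluated on data that are atypical for them.

\section{Main results}

\subsection{Model of observations}

The processes $Y,X,W,V$ take values in $\mathbb R^d$, and $|\cdot|$ is the
Euclidean or Hilbert--Schmidt norm. The filtration $({\cal F}_t)$ satisfies the
usual conditions. We observe \eqref{obs}, where the Wiener process $W$ is
independent of ${\cal F}_T$. A known initial value can be subtracted, so we
take $Y_0=0$. All processes are set to zero for $t<0$.

\medskip
{\it Condition ${\cal A}$. $Y=A+M$, where $A$ and $M$ are adapted, c\`adl\`ag
and vanish at $0$, $M$ is a square integrable martingale, and the total
variation ${\rm Var}\,A$ on $[0,T]$ is square integrable.}
\medskip

This is the class ${\cal H}^2$. A nonlinear sensor $h(t,Y_t)$ is covered by
taking $h(t,Y_t)$ as the signal, whenever it satisfies ${\cal A}$.

Enlarging the space if necessary, we write
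$M=\int\beta\,\dd V+M^s+M^d$. Here $V$ is a Wiener process, $\beta$ is
predictable, symmetric and nonnegative, $M^s$ is a continuous martingale with
singular bracket, and $M^d$ is purely discontinuous. The process $\beta$ is
determined by the quadratic variation of $Y$.

Put $\mu=\dd t\times\Pb$ on $[0,T]\times\Omega$ and let $\|\cdot\|$ be the norm
of $L^2(\mu)$. ``In measure'' refers to $\mu$. Let ${\cal X}_t$ be the
completed filtration of $X$; processes adapted to it are called {\it
observable}. Denote
\[
{\cal H}_t={\cal F}_t\vee\sigma(W_r,r\le t),\qquad
\hat Y_t=\Ex(Y_t|{\cal X}_t),\qquad \gamma_t={\rm Cov}(Y_t|{\cal X}_t).
\]
For an ${\cal H}_t$-adapted process $m$ with $\|m\|<\infty$ put
\[
L_t(m)=\exp\left\{\frac1{\eps^2}\int_0^tm_r\cdot\dd X_r
-\frac1{2\eps^2}\int_0^t|m_r|^2\dd r\right\}.
\]
Then
\begin{align}\label{LL}
\ln\frac{L_T(Y)}{L_T(m)}=\frac1\eps\int_0^T(Y_t-m_t)\cdot\dd W_t
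+\frac1{2\eps^2}\int_0^T|Y_t-m_t|^2\dd t .
\end{align}
Recall that $L_T(\hat Y)$ is the density of the law of $X$ with respect to that
of $\eps W$ \cite[Chapter 7]{LS}.

\begin{lemma}\label{L1}
Under condition ${\cal A}$ we have $\|Y-Y_{\cdot-h}\|^2\le Ch$. As $h\to0$,
$\|\beta-\beta_{\cdot-h}\|\to0$ and
\begin{align}\label{loc}
h^{-1/2}\sup_{t-h\le r\le t}
\left|Y_r-Y_{t-h}-\beta_{t-h}(V_r-V_{t-h})\right|\longrightarrow0
\quad\mbox{in measure}.
\end{align}
\end{lemma}

\begin{proof}
By Fubini's theorem $\|M-M_{\cdot-h}\|^2\le h\Ex|M_T|^2$ and
$\|A-A_{\cdot-h}\|^2\le h\Ex({\rm Var}\,A)^2$. The second assertion is the
continuity of translations in $L^2$.

We treat the components of $Y$ in \eqref{loc} separately. By Doob's inequality
the contribution of $\int\beta\,\dd V$ has squared norm at most
$4h^{-1}\int_0^h\|\beta_{\cdot-r}-\beta_{\cdot-h}\|^2\dd r\to0$. A process of
integrable variation contributes $O(\sqrt h)$ in $L^1(\mu)$. A square
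integrable martingale $M'$ contributes a term of squared norm at most
$4\Ex|M'_T|^2$. Since $M^d$ is an $L^2$ limit of martingales of integrable
variation, its contribution tends to zero in measure. Finally,
$\tr\langle M^s\rangle$ has zero derivative $\mu$-almost everywhere, and
Lenglart's inequality disposes of $M^s$.
\end{proof}

We use the lemma in the following form. For fixed $\ell>0$ and $t>\ell\eps$ put
$\tau=t-\ell\eps$ and, for $0\le u\le\ell$,
\begin{align}\label{zoom}
y_u=\frac{Y_{\tau+\eps u}-Y_\tau}{\sqrt\eps},\quad
v_u=\frac{V_{\tau+\eps u}-V_\tau}{\sqrt\eps},\quad
w_u=\frac{W_{\tau+\eps u}-W_\tau}{\sqrt\eps}.
\end{align}
Then $v,w$ are independent Wiener processes, independent of ${\cal H}_\tau$.
Both $\sup_u|y_u-\beta_\tau v_u|$ and $\beta_\tau-\beta_t$ tend to zero in
measure.

\subsection{Preliminary estimators}

The moving average $\bar Y^h_t=(X_t-X_{t-h})/h$ satisfies, by Lemma \ref{L1},
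\begin{align}\label{avg}
\bar Y^h_t=Y_t+r^h_t+\frac\eps h\,(W_t-W_{t-h}),\qquad \|r^h\|^2\le Ch .
\end{align}
To estimate the volatility take $h=\sqrt\eps$, $n=\lceil\eps^{-1/4}\rceil$ and
\[
\Delta_k(t)=h^{-1/2}\left(\bar Y^\eps_{t-kh}-\bar Y^\eps_{t-(k+1)h}\right),
\qquad 0\le k<n .
\]
For $x\in\mathbb R^d$ let $\sigma_t(x)$ be the median of the numbers
$|x\cdot\Delta_k(t)|$, divided by the median of $|{\cal N}(0,1)|$. Form the
symmetric matrix with entries
$\frac14[\sigma_t({\rm e}_i+{\rm e}_l)^2-\sigma_t({\rm e}_i-{\rm e}_l)^2]$,
where $({\rm e}_i)$ is the standard basis. Let $\beta^*_t$ be the square root
of its positive part.

\begin{proposition}\label{P1}
Under condition ${\cal A}$, $\beta^*\to\beta$ in measure.
\end{proposition}

\begin{proof}
Put $\zeta_k(t)=h^{-1/2}(V_{t-kh}-V_{t-(k+1)h})$. Since
$\|\bar Y^\eps-Y\|^2\le C\eps=o(h)$, Lemma \ref{L1} gives
$\Delta_0-\beta\zeta_0\to0$ in measure. The pair $(\Delta_k,\zeta_k)$ is the
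translate of $(\Delta_0,\zeta_0)$ by $kh\le nh\to0$. Hence
\[
\max_{k<n}\int 1\wedge|\Delta_k(t)-\beta_t\zeta_k(t)|\,\dd\mu\longrightarrow0 .
\]
For $t>nh$ the $\zeta_k(t)$ are independent standard Gaussian vectors. So the
empirical law of the $\Delta_k(t)$ converges weakly to
${\cal N}(0,\beta_t^2)$, in measure. Under this limit law $|x\cdot\Delta|$ has
a unique median, also when $\beta_tx=0$. Therefore
$\sigma_t(x)\to|\beta_tx|$, and the result follows by polarization.
\end{proof}

\subsection{Adaptive and optimal filters}

For an integer $j\ge1$ put $\ell=j^2$, $B_t=\beta^*_t+I/j$ and
\[
\tilde m^j_t=\frac1\eps\int_{t-\ell\eps}^t
k\Bigl(B_t,\frac{t-r}\eps\Bigr)\dd X_r,\qquad
k(B,u)=\bigl(I-e^{-\ell B}\bigr)^{-1}Be^{-uB}.
\]
The integral is defined by integration by parts. This is a Kalman--Bucy filter
with an estimated gain. It reacts too slowly to jumps, so we let $m^j_t$ be the
projection of $\tilde m^j_t$ on the ball with center $\bar Y^{\eps/j}_t$ and
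radius $j\sqrt\eps$. The parameter $j$ is removed by mixing, as in universal
prediction \cite{MF}:
\[
m^\star_t=\frac{\sum_{j\le n_\eps}L_t(m^j)\,m^j_t}{\sum_{j\le n_\eps}L_t(m^j)},
\qquad n_\eps=\lceil1/\eps\rceil .
\]
The filter $m^\star$ depends only on $X$ and $\eps$. Denote
${\cal R}=\Ex\int_0^T\tr\beta_t\,\dd t$.

\begin{proposition}\label{P2}
Under condition ${\cal A}$,
$\limsup_{\eps\to0}\eps^{-1}\|Y-m^\star\|^2\le{\cal R}$.
\end{proposition}

\begin{proof}
By It\^o's formula $L_T(m^\star)=n_\eps^{-1}\sum_jL_T(m^j)$. Taking
expectations in \eqref{LL} we obtain, for every $j\le n_\eps$,
\begin{align}\label{mix}
\|Y-m^\star\|^2\le\|Y-m^j\|^2+2\eps^2\ln n_\eps .
\end{align}
Fix $j$. Let $e^j,\tilde e,c$ be the differences $m^j-Y$, $\tilde m^j-Y$,
$\bar Y^{\eps/j}-Y$, divided by $\sqrt\eps$. Then $e^j$ is the projection of
$\tilde e$ on the ball with center $c$ and radius $j$. Thus $|e^j|\le|c|+j$
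and, the projection being a contraction, $|e^j|\le|\tilde e|+(|c|-j)^+$.
Together these give
\[
|e^j|\le|\tilde e|\wedge2j+(|c|-j)^+ .
\]
By \eqref{avg}, $c$ is the sum of a term of norm at most $Cj^{-1/2}$ and a
centered Gaussian vector with covariance at most $jI$. Since
$(x-j)^+\le x^3/j^2$ for $x\ge0$, we get $\|(|c|-j)^+\|\le Cj^{-1/2}$.

The kernel $k(B,\cdot)$ has integral $I$ over $[0,\ell]$. In the variables
\eqref{zoom}, therefore,
\[
\tilde e_t=\int_0^\ell k(B_t,\ell-u)\left[(y_u-y_\ell)\,\dd u+\dd w_u\right].
\]
By Lemma \ref{L1} and Proposition \ref{P1} we may replace $B_t$ by
$\beta_\tau+I/j$ and $y$ by $\beta_\tau v$, with an error tending to zero in
measure. The resulting vector is centered Gaussian given $\beta_\tau$. Along an
eigenvector of $\beta_\tau$ with eigenvalue $a$, and with $a'=a+1/j$, its
variance is at most
\[
\bigl(1-e^{-\ell a'}\bigr)^{-2}\Bigl(\frac{a^2}{2a'}+\frac{a'}2\Bigr)
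\le\bigl(1-e^{-j}\bigr)^{-2}a' .
\]
By bounded convergence,
\[
\limsup_{\eps\to0}\|e^j\|\le\bigl(1-e^{-j}\bigr)^{-1}({\cal R}+dT/j)^{1/2}
+Cj^{-1/2}.
\]
Insert this in \eqref{mix} and let $j\to\infty$.
\end{proof}

Put $e_t=(Y_t-\hat Y_t)/\sqrt\eps$. For a function $\phi$ on $\mathbb R^d$ let
$\bar\phi(\beta)$ be its mean under ${\cal N}(0,\beta)$.

\begin{theorem}\label{T1}
Let condition ${\cal A}$ hold, and let $\phi$ be continuous with
$|\phi(x)|\le C(1+|x|^2)$. Then, as $\eps\to0$,
\begin{align}
\Ex\int_0^T\left|\Ex\bigl(\phi(e_t)|{\cal X}_t\bigr)-\bar\phi(\beta_t)\right|\dd t
&\longrightarrow0,\label{bvm}\\
\Ex\left|\int_0^T\bigl[\phi(e_t)-\bar\phi(\beta_t)\bigr]\dd t\right|
&\longrightarrow0.\label{lln}
\end{align}
In particular $\gamma/\eps\to\beta$ in $L^1(\mu)$. Moreover,
\begin{align}\label{opt}
\eps^{-1}\|Y-\hat Y\|^2\longrightarrow{\cal R},\qquad
\eps^{-1}\|m^\star-\hat Y\|^2\longrightarrow0 .
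\end{align}
\end{theorem}

\begin{proof}
By Proposition \ref{P2}, $\limsup\|e\|^2\le{\cal R}$. For the converse we
reveal the hidden past up to $\tau=t-\ell\eps$, with $\ell$ fixed; a similar
device is used in \cite{GJ}. In the variables \eqref{zoom} put
\[
x_u=\int_0^uy_r\,\dd r+w_u,\qquad x'_u=\int_0^u\beta_\tau v_r\,\dd r+w_u,
\qquad{\cal G}={\cal H}_\tau\vee\sigma(x).
\]
Since $X_{\tau+\eps u}=X_\tau+\eps uY_\tau+\eps^{3/2}x_u$, we have
${\cal X}_t\subset{\cal G}$.

Given ${\cal H}_\tau$, the pair $(\beta_\tau v,x')$ is a Kalman--Bucy model
with Riccati equation $\dot\Gamma=\beta_\tau^2-\Gamma^2$, $\Gamma(0)=0$. Write
its estimate of $\beta_\tau v_\ell$ as $f(\beta_\tau,x')$. Given
${\cal H}_\tau$ and $x'$, the error $\beta_\tau v_\ell-f(\beta_\tau,x')$ has
law ${\cal N}(0,\beta_\tau\tanh\ell\beta_\tau)$.

Given ${\cal F}_T\vee{\cal H}_\tau$, the laws of $x$ and $x'$ are two shifts of
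the Wiener measure. By Pinsker's inequality their total variation distance is
at most $1\wedge\sqrt\ell\,\sup_u|y_u-\beta_\tau v_u|$, which tends to zero in
$L^1(\mu)$. Put $\xi=\beta_\tau v_\ell-f(\beta_\tau,x)$. The joint laws of
$(x,v)$ and of $(x',v)$ with ${\cal H}_\tau$ are then close in total variation,
and hence
\begin{align}\label{tv}
\int\left\|{\rm Law}(\xi|{\cal G})-{\cal N}(0,\beta_\tau\tanh\ell\beta_\tau)
\right\|_{TV}\dd\mu\longrightarrow0 .
\end{align}
Also $e_t-\xi-\rho=y_\ell-\beta_\tau v_\ell\to0$ in measure, where
$\rho=(Y_\tau-\hat Y_t)/\sqrt\eps+f(\beta_\tau,x)$ is ${\cal G}$-measurable.

The laws of $(\beta_\tau,\rho,\xi)$ under $\mu$ are tight. Take a sequence
$\eps\to0$ along which they converge. By \eqref{tv}, in the limit $\xi$ has
conditional law ${\cal N}(0,\beta\tanh\ell\beta)$ given $(\beta,\rho)$. Note
that $0\le a-a\tanh\ell a\le1/\ell$ for $a\ge0$. Integrating with respect to
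the limit law, Fatou's lemma gives
\[
{\cal R}-\frac{dT}\ell+\int|\rho|^2\le\int|\xi+\rho|^2
\le\liminf\|e\|^2\le{\cal R}.
\]
As the sequence and $\ell$ are arbitrary, $\|e\|^2\to{\cal R}$. The identity
$\|m^\star-\hat Y\|^2=\|Y-m^\star\|^2-\|Y-\hat Y\|^2$ completes the proof of
\eqref{opt}.

The same display shows that $\limsup\int1\wedge|\rho|^2\dd\mu\le dT/\ell$.
Hence, for bounded Lipschitz $\phi$,
\begin{align}\label{cond}
\limsup_{\eps\to0}\int\left|\Ex\bigl(\phi(e_t)|{\cal G}\bigr)
-\bar\phi(\beta_t)\right|\dd\mu\le C\ell^{-1/2}.
\end{align}
Replace $\beta_t$ here by the observable $\beta^*_t$, condition on
${\cal X}_t$ and let $\ell\to\infty$. This gives \eqref{bvm}.

Replacing $\beta_t$ by $\beta_\tau$ instead, we see that \eqref{cond} holds
with ${\cal H}_\tau$ in place of ${\cal G}$. The bounded variables
$\phi(e_t)-\Ex(\phi(e_t)|{\cal H}_{t-\ell\eps})$ are orthogonal at times more
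than $\ell\eps$ apart. Their time integral thus has second moment
$O(\ell\eps)$, and \eqref{lln} follows.

Finally, the law of $e$ under $\mu$ converges to a mixture of Gaussian laws
with second moment ${\cal R}=\lim\|e\|^2$. So $|e|^2$ is uniformly integrable
along any sequence $\eps\to0$. By truncation, \eqref{bvm} and \eqref{lln}
extend to continuous $\phi$ of quadratic growth.
\end{proof}

\begin{corollary}\label{C1}
Under condition ${\cal A}$ the mutual information ${\rm I}_\eps$ between the
paths of $Y$ and $X$ satisfies $\eps{\rm I}_\eps\to{\cal R}/2$, and
$\eps^{-1}\|Y-\Ex(Y|{\cal X}_T)\|^2\to{\cal R}/2$.
\end{corollary}

\begin{proof}
By Duncan's theorem \cite{D}, ${\rm I}_\eps=\|Y-\hat Y\|^2/(2\eps^2)$. By
\cite{GSV}, the derivative of ${\rm I}_\eps$ with respect to $\eps^{-2}$ is
$\frac12\|Y-\Ex(Y|{\cal X}_T)\|^2$. This derivative is monotone, so the
monotone density theorem applies.
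\end{proof}

Thus smoothing halves the error whenever ${\cal R}>0$. This factor is known for
Gauss--Markov signals and does not hold for all signals; see \cite{GSV}.

\subsection{Likelihood of nonlinear models}

We now fit diffusion models to the data. Fix $\Lambda\ge1$.

\medskip
{\it Conditions ${\cal B}$.}

${\cal B}_1$. {\it The law $Q$ of $Y$ belongs to the set ${\cal Q}$ of laws of
processes \eqref{fw} with $|S_t|\le\Lambda$ and $0\le\beta_t\le\Lambda I$.}

${\cal B}_2$. {\it The models are
$\dd Y'_t=a(t,Y'_t)\dd t+b(t,Y'_t)\dd V'_t$, $Y'_0=0$. The parameter
$\vartheta=(a,b)$ ranges over the set $\Theta$ of all measurable pairs such
that $|a(t,0)|\le\Lambda$, $a$ is $\Lambda$-Lipschitz in $y$, and $b$ is
$\Lambda$-Lipschitz in $(t,y)$ with values in
$\mathbb K=\{K=K^\top:\Lambda^{-1}I\le K\le\Lambda I\}$.}
\medskip

The set ${\cal Q}$ is weakly compact \cite{Z}. In this subsection constants do
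not depend on $Q$ or $\vartheta$, and expectations of suprema over $\Theta$ are
outer expectations. The likelihood of $\vartheta$ is
\[
L(\vartheta)=\Ex'\exp\left\{\frac1{\eps^2}\int_0^TY'_t\cdot\dd X_t
-\frac1{2\eps^2}\int_0^T|Y'_t|^2\dd t\right\},
\]
where $\Ex'$ acts on $Y'$ only. Following Clark \cite{C}, we read
$\int Y'\cdot\dd X$ as $Y'_T\cdot X_T-\int X\cdot\dd Y'$, so that
$L(\vartheta)$ is defined for every path. We have
$L(\vartheta)=L_T(m(\vartheta))$, where $m(\vartheta)$ is the exact nonlinear
filter of the model $\vartheta$ applied to $X$. Let $G(\vartheta)$ be given by
\eqref{G}, and put
\[
J(\vartheta)=\frac14\int_0^T\tr\left[b(t,Y_t)+b(t,Y_t)^{-1}\beta_t^2\right]\dd t
=G(\vartheta)+\frac12\int_0^T\tr\beta_t\,\dd t .
\]

We first approximate $\ln L(\vartheta)$ path by path. Use the variables
\eqref{zoom} with $\tau=0$, on the whole interval $0\le u\le N=T/\eps$. Define
\[
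\dd g=-g\,\dd u+\dd y,\qquad\dd z=-z\,\dd u+\dd w,\qquad g_0=z_0=0,
\]
and $\bar y=y-g$, so that $\dd\bar y=g\,\dd u$. For a constant $K\in\mathbb K$
let $p_u(K)$ solve the backward equation
\[
\dot p=K(p-z)-(I+K^{-1})g-z,\qquad p_N=z_N,
\]
and put $q_u(K)=K(p_u(K)-z_u)-g_u$. Then $\dd q=Kq\,\dd u-\dd y-K\dd w$ and
$q_N=-g_N$, that is,
\begin{align}\label{q}
q_u(K)=\int_u^Ne^{-K(r-u)}(\dd y_r+K\dd w_r)-e^{-K(N-u)}g_N .
\end{align}
Finally put $K_u=b(\eps u,\sqrt\eps\,\bar y_u)$ and
\begin{align*}
\Psi_u(K)&=g_u\cdot K^{-1}g_u+g_u\cdot(K^{-1}-I)q_u(K)
-\tfrac12|q_u(K)|^2+\tfrac12\tr K,\\
D_u&=1+\sup_{t\le T}|Y_t|+\sup_{0\le r\le N}e^{-|r-u|/(8\Lambda)}(|g_r|+|z_r|).
\end{align*}
The suprema of $|g|$ and $|z|$ over unit intervals have bounded moments. Hence
every moment of $D_u$ is bounded uniformly in $u,\eps,Q$. The variation of
constants formula shows that $p_u(K)$ and its Lipschitz constant in $K$ are at
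most $CD_u$. So $\Psi_u$ is $CD_u^2$-Lipschitz on $\mathbb K$.

\begin{lemma}\label{L2}
Under conditions ${\cal B}$, for small $\eps$, almost surely and for all
$\vartheta\in\Theta$,
\[
\left|\ln\frac{L_T(Y)}{L(\vartheta)}-\int_0^Ng\cdot\dd w
-\int_0^N\Psi_u(K_u)\,\dd u\right|\le C\eps^{1/4}\int_0^ND_u^4\,\dd u .
\]
\end{lemma}

\begin{proof}
We freeze the paths $y,w$ and treat $\ln L(\vartheta)$ as the value of a
control problem, in the spirit of Fleming and Mitter \cite{FM}. Put
$\delta=\eps^{1/4}$ and $\zeta_u=Y'_{\eps u}/\sqrt\eps-\bar y_u$. Then
\[
\dd\zeta=(\alpha-g)\,\dd u+B\,\dd v',\qquad\zeta_0=0,
\]
where $v'$ is a Wiener process, $\alpha=\sqrt\eps\,a(\eps u,Y'_{\eps u})$ and
$B=b(\eps u,Y'_{\eps u})$. Writing $K=K_u$ and $D=D_u$, we have
\begin{align}\label{est}
|B-K|\le C\delta^2|\zeta|,\qquad|\alpha|\le C\delta^2(D+|\zeta|),\qquad
|\dot K|\le C\delta^2D .
\end{align}
The ratio $L(\vartheta)/L_T(Y)$ equals
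$\Ex'\exp\{\int(\zeta-g)\cdot\dd w-\frac12\int|\zeta-g|^2\dd u\}$. Substitute
$\dd w=\dd z+z\,\dd u$ in $\int\zeta\cdot\dd w$ and integrate by parts:
\begin{align*}
\ln\frac{L(\vartheta)}{L_T(Y)}&=-\int_0^Ng\cdot\dd w-\frac12\int_0^N|g|^2\dd u
+\ln\Ex'e^{R_N+\zeta_N\cdot z_N},\\
R_u&=\int_0^u\left[\zeta\cdot(g+z)-\tfrac12|\zeta|^2\right]\dd r
-\int_0^uz\cdot\dd\zeta .
\end{align*}
Write $p=p_u(K_u)$, $q=q_u(K_u)$ and
\[
\pi=p-z=K^{-1}(g+q),\qquad h=g+q-K^{-1}g,
\]
\[
\kappa=\tfrac12|g+q|^2-\pi\cdot g-\tfrac12\tr K=\tfrac12|g|^2-\Psi_u(K_u).
\]
We must show that $\ln\Ex'e^{R_N+\zeta_N\cdot z_N}$ differs from
$\int_0^N\kappa\,\dd u$ by at most $C\delta\int_0^ND^4\dd u$. Note that
$|\pi|+|h|\le CD$. By \eqref{est}, the total derivative of $p$ satisfies
$\dot p+g+z=h+O(\delta^2D^2)$.

We shall use two functions $\chi(u,\zeta)$ with $\chi(u,0)=0$ and gradient of
the form $\nabla\chi=\lambda K^{-1}\zeta$, where $\lambda\in[0,1]$ is a scalar
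function. Put $\nu=\pi-\nabla\chi$. By It\^o's formula and $p_N=z_N$,
\begin{align}\label{ito}
R_N+\zeta_N\cdot z_N=\chi(N,\zeta_N)+\int_0^NB\nu\cdot\dd v'
-\frac12\int_0^N|B\nu|^2\dd u+\int_0^N{\cal E}\,\dd u,
\end{align}
where
\[
{\cal E}=\zeta\cdot(\dot p+g+z)-\tfrac12|\zeta|^2-\partial_u\chi
+\nu\cdot(\alpha-g)-\tfrac12\tr(B^2\nabla^2\chi)+\tfrac12|B\nu|^2 .
\]
Replace here $\dot p+g+z$, $B$, $\nabla^2\chi$, $\alpha$, $\partial_u\chi$ by
$h$, $K$, $K^{-1}$, $0$, $0$ respectively. Since $K\nu=g+q-\lambda\zeta$, the
result is
\[
{\cal E}_0=\kappa+(1-\lambda)\,\zeta\cdot h-\tfrac12(1-\lambda^2)|\zeta|^2 .
\]

{\it Upper bound.} A quadratic $\chi$ does not work, because $B$ is far from
$K$ for large $\zeta$. For $\eta\in(0,1)$ take
\[
\chi=\frac{1-\eta}{2\delta^2}\left(1-e^{-\delta^2\zeta\cdot K^{-1}\zeta}\right),
\qquad\lambda=(1-\eta)\,e^{-\delta^2\zeta\cdot K^{-1}\zeta}.
\]
Then $\nabla^2\chi$ is bounded, and
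\begin{gather*}
\lambda|\zeta|\le C/\delta,\qquad\eta\le1-\lambda\le\eta+C\delta^2|\zeta|^2,
\qquad|\partial_u\chi|\le C\delta D|\zeta|,\\
|\nabla^2\chi-K^{-1}|\le C\eta+C\delta^2|\zeta|^2,\\
\left||B\nu|^2-|K\nu|^2\right|\le C\delta^2|\zeta|(D^2+\lambda^2|\zeta|^2)
\le C\delta(|\zeta|^2+D^4).
\end{gather*}
With \eqref{est} these give
${\cal E}\le{\cal E}_0+C_0(\delta|\zeta|^2+\delta D^4+\eta)$, where $C_0$ does
not depend on $\eta$. Choose $\eta=4C_0\delta$. As
$1-\lambda^2\ge1-\lambda\ge\eta$,
\[
{\cal E}\le\kappa+(1-\lambda)\left(\zeta\cdot h-\tfrac14|\zeta|^2\right)
+C\delta D^4 .
\]
The middle term is nonpositive if $|\zeta|\ge4|h|$. Otherwise it is at most
$(\eta+C\delta^2|h|^2)|h|^2$. So ${\cal E}\le\kappa+C\delta D^4$ for all
$\zeta$. In \eqref{ito} we have $\chi\le\delta^{-2}\le C\delta N$, and the
exponential of the next two terms has expectation at most one. This proves the
upper bound.

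{\it Lower bound.} Take $\chi=\frac12\zeta\cdot K^{-1}\zeta\ge0$. Then
$\lambda=1$, ${\cal E}_0=\kappa$, and \eqref{est} gives
$|{\cal E}-\kappa|\le C\delta^2(D+|\zeta|)^3$. Put
$\theta=B^{-1}(K^2\nu-\alpha)$, so that
$|\theta-B\nu|\le C\delta^2(D+|\zeta|)^2$. Since $\theta$ and $\alpha$ grow
linearly in $\zeta$ and $B$ is bounded, Girsanov's theorem gives a probability
$\tilde\Pb$ under which $\tilde v=v'-\int\theta\,\dd u$ is a Wiener process.
Under this probability
\[
\dd\zeta=(-K\zeta+K^2\pi-g)\,\dd u+B\,\dd\tilde v .
\]
Hence $\frac{\dd}{\dd u}\tilde\Ex|\zeta_u|^4\le
-\Lambda^{-1}\tilde\Ex|\zeta_u|^4+CD_u^4$. As
$D_r\le e^{|u-r|/(8\Lambda)}D_u$, we get $\tilde\Ex|\zeta_u|^4\le CD_u^4$.
Jensen's inequality and \eqref{ito} now yield
\begin{align*}
\ln\Ex'e^{R_N+\zeta_N\cdot z_N}
&\ge\tilde\Ex\Bigl[R_N+\zeta_N\cdot z_N-\frac12\int_0^N|\theta|^2\dd u\Bigr]\\
&\ge\tilde\Ex\int_0^N\left[{\cal E}-\tfrac12|\theta-B\nu|^2\right]\dd u
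\ge\int_0^N(\kappa-C\delta^2D^4)\,\dd u .\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{P3}
Under conditions ${\cal B}$,
\[
\sup_{Q\in{\cal Q}}\Ex\sup_{\vartheta\in\Theta}
\left|\eps\ln\frac{L_T(Y)}{L(\vartheta)}-J(\vartheta)\right|\longrightarrow0 .
\]
\end{proposition}

\begin{proof}
Here we write $\beta_u$ for $\beta_{\eps u}$. We first show that, for a fixed
$K\in\mathbb K$ and an interval ${\cal I}\subset[0,N]$,
\begin{align}\label{fix}
\Ex\left|\int_{\cal I}\left[\Psi_u(K)-\tfrac14\tr(K+K^{-1}\beta_u^2)\right]
\dd u\right|\le C\sqrt N .
\end{align}
All the errors below are in $L^1(\Pb)$. It\^o's formula for $g\cdot K^{-1}g$
gives
\[
\int_{\cal I}g\cdot K^{-1}g\,\dd u
=\frac12\int_{\cal I}\tr(K^{-1}\beta_u^2)\,\dd u+O(\sqrt N).
\]
By \eqref{q} we may replace $q_u(K)$, at a total cost $O(\sqrt N)$, by
$q^0_u=\int_u^Ne^{-K(r-u)}(\beta_r\dd v_r+K\dd w_r)$. Put
\begin{align*}
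\Sigma_u&=\int_u^N\tr\left[e^{-2K(r-u)}(\beta_r^2+K^2)\right]\dd r,\\
\Xi_u&=g_u\cdot(K^{-1}-I)q^0_u-\tfrac12\left(|q^0_u|^2-\Sigma_u\right).
\end{align*}
The variables $\Xi_u$ are bounded in $L^2$, and
$\Ex(\Xi_u|{\cal H}_{\eps u})=0$. Stopping the two integrals at $u'>u$ changes
$\Xi_u$ by $O(e^{-(u'-u)/\Lambda})$ in $L^2$. Hence
$|\Ex\,\Xi_u\Xi_{u'}|\le Ce^{-|u'-u|/\Lambda}$ and
$\int_{\cal I}\Xi_u\dd u=O(\sqrt N)$. By Fubini's theorem
$\int_{\cal I}\Sigma_u\dd u=\frac12\int_{\cal I}\tr(K^{-1}\beta_u^2+K)\dd u+O(1)$.
Adding the terms of $\Psi_u(K)$ gives \eqref{fix}.

Now divide $[0,N]$ into $n$ equal intervals and take a finite $1/n$-net in
$\mathbb K$. Let $\omega_n$ be the modulus of continuity of $Y$ at the scale
$T/n$; then $\sup_Q\Ex\omega_n^2\to0$. For each $\vartheta$ and each interval,
$K_u$ and $b(\eps u,Y_{\eps u})$ stay within $C(n^{-1}+\omega_n+\sqrt\eps D_u)$
of one element of the net. Summing \eqref{fix} over the intervals and the net,
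and using the Lipschitz property of $\Psi_u$, we obtain
\[
\Ex\sup_\vartheta\left|\eps\int_0^N\Psi_u(K_u)\,\dd u-J(\vartheta)\right|
\le C_n\sqrt\eps+Cn^{-1}+C(\Ex\omega_n^2)^{1/2}.
\]
Since $\eps\int_0^Ng\cdot\dd w=O(\sqrt\eps)$, Lemma \ref{L2} completes the
proof.
\end{proof}

Let $H_\eps(Q,\vartheta)$ be the Kullback--Leibler divergence of the law of $X$
under $Q$ from its law under $\vartheta$.

\begin{theorem}\label{T2}
Let conditions ${\cal B}$ hold. For every $Q\in{\cal Q}$,
\begin{align}\label{ulln}
\Ex\sup_{\vartheta\in\Theta}
\left|\eps\ln\frac{L_T(\hat Y)}{L(\vartheta)}-G(\vartheta)\right|
\longrightarrow0,
\end{align}
and for every $\vartheta\in\Theta$,
\begin{align}\label{kl}
\eps H_\eps(Q,\vartheta)\longrightarrow\Ex_QG(\vartheta),\qquad
\eps^{-1}\|Y-m(\vartheta)\|^2\longrightarrow{\cal R}+2\Ex_QG(\vartheta).
\end{align}
If $Q_\eps\in{\cal Q}$ converge weakly to $Q$, then
\begin{align}\label{gam}
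\liminf_{\eps\to0}\eps H_\eps(Q_\eps,\vartheta)\ge\Ex_QG(\vartheta).
\end{align}
\end{theorem}

\begin{proof}
By \eqref{LL}, \eqref{opt}, and \eqref{lln} with $\phi(x)=|x|^2$,
\[
\eps\ln\frac{L_T(Y)}{L_T(\hat Y)}\longrightarrow
\frac12\int_0^T\tr\beta_t\,\dd t\qquad\mbox{in }L^1(\Pb).
\]
Subtracting this from Proposition \ref{P3} gives \eqref{ulln}, and hence the
first limit in \eqref{kl}. The second follows from Proposition \ref{P3} and the
mismatch formula
$\Ex\ln(L_T(Y)/L(\vartheta))=\|Y-m(\vartheta)\|^2/(2\eps^2)$; see \cite{W}.

For \eqref{gam} note that, uniformly in $Q$,
\begin{align}\label{split}
\eps H_\eps(Q,\vartheta)=\Ex_QJ(\vartheta)-\frac1{2\eps}\|Y-\hat Y\|^2+o(1).
\end{align}
Call a process $P$ {\it simple} if $P_t=P_k(Y_{t_0},\dots,Y_{t_k})$ on the
intervals $(t_k,t_{k+1}]$ of a finite partition, where the $P_k$ are bounded,
Lipschitz, symmetric and uniformly positive definite. For simple $P$ the map
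$Q\mapsto\Ex_Q\int\tr(P\beta^2)\dd t$ is continuous on ${\cal Q}$. Indeed, on a
refinement of mesh $h$ it is uniformly within $O(\sqrt h)$ of
$\Ex_Q\sum_i\Delta_iY\cdot P\Delta_iY$, and this is continuous because the
fourth moments are bounded. Discretizing $b(t,Y_t)^{-1}$, we see that
$\Ex_QJ(\vartheta)$ is continuous too.

Let $\bar P$ be obtained from a simple $P$ by substituting $\bar Y^\eps$ for
$Y$. Consider the filter $\dd m=\eps^{-1}\bar P(\dd X-m\,\dd t)$, $m_0=0$. Its
error $r=Y-m$ satisfies
\[
\dd r=(S-\eps^{-1}\bar Pr)\,\dd t+\beta\,\dd V-\bar P\,\dd W .
\]
Thus $\Ex|r_t|^2+\Ex|\bar P_t-P_t|^2\le C_P\eps$. It\^o's formula for
$r\cdot\bar P^{-1}r$ on each interval of the partition gives, uniformly in $Q$,
\[
\eps^{-1}\|Y-\hat Y\|^2\le\eps^{-1}\|r\|^2
=\frac12\Ex_Q\int_0^T\tr(P+P^{-1}\beta^2)\,\dd t+O(\sqrt\eps).
\]
Apply this to $Q_\eps$ and pass to the limit on the right. Under the limit law
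$Q$, $\beta$ has a version predictable in the filtration of $Y$. So
$\beta+\eta I$, $\eta>0$, is a limit in measure of simple processes with
$\eta I\le P\le(\Lambda+\eta)I$. Letting $\eta\to0$, we find that along
$Q_\eps$
\[
\limsup\eps^{-1}\|Y-\hat Y\|^2\le\Ex_Q\int_0^T\tr\beta_t\,\dd t .
\]
With \eqref{split} this proves \eqref{gam}.
\end{proof}

\begin{corollary}\label{C2}
Let conditions ${\cal B}$ hold, let $\Theta_0\subset\Theta$, and let an
estimator $\hat\vartheta_\eps=(\hat a_\eps,\hat b_\eps)\in\Theta_0$ satisfy
$L(\hat\vartheta_\eps)\ge\frac12\sup_{\Theta_0}L$. Then
$G(\hat\vartheta_\eps)\to\inf_{\Theta_0}G$ in probability. If
$\beta_t=b(t,Y_t)$ for some $(a,b)\in\Theta_0$, then
$\int_0^T|\hat b_\eps(t,Y_t)-\beta_t|^2\dd t\to0$ in probability, whether or
not $a$ is the true drift.
\end{corollary}

\begin{proof}
The difference $G(\hat\vartheta_\eps)-\inf_{\Theta_0}G$ is at most $\eps\ln2$
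plus twice the supremum in \eqref{ulln}.
\end{proof}

\subsection{Approximation}

We begin with a solution of the form $Z_t=U(t,Y_t)$, where $U$ is known.

\begin{corollary}\label{C3}
Let condition ${\cal A}$ hold. Let $U$ be continuous, with a bounded continuous
gradient $U'_y$. Then
\[
\eps^{-1}\|Z-U(\cdot,m^\star)\|^2\longrightarrow
\Ex\int_0^TU'_y(t,Y_t)\cdot\beta_tU'_y(t,Y_t)\,\dd t .
\]
No observable approximation of $Z$ has a smaller lower limit, even if it uses
the law of $Y$.
\end{corollary}

\begin{proof}
By \eqref{opt} we may replace $m^\star$ by $\hat Y$. Since $|e|^2$ is uniformly
integrable,
\[
\eps^{-1/2}\bigl(Z_t-U(t,\hat Y_t)\bigr)-U'_y(t,\hat Y_t)\cdot e_t
\longrightarrow0\quad\mbox{in }L^2(\mu).
\]
The process $U'_y(t,\hat Y_t)\cdot e_t$ is orthogonal to all observable
processes. Its squared norm has the stated limit because
$\gamma/\eps\to\beta$ in $L^1(\mu)$.
\end{proof}

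This is the filtration term of the error in \cite[Corollary 2]{CK}. We see that
it has the same form for every signal and cannot be reduced.

We now approximate the pair $(Z,s)$ without a PDE.

\medskip
{\it Conditions ${\cal C}$.}

${\cal C}_1$. {\it $Y$ satisfies \eqref{fw}, where $({\cal F}_t)$ is the usual
augmentation of the filtration of $Y$, $S$ and $\beta$ are predictable,
$\|S\|+\|\beta\|<\infty$, and $\beta$ is invertible $\mu$-almost everywhere.}

${\cal C}_2$. {\it $F$ is Lipschitz in $(y,z,s)$ uniformly in $t$, and
$F(\cdot,0,0,0)$ is square integrable. The terminal value $\Phi$ is in
$L^2({\cal F}_T)$, and the variables $\Phi_\eps\in L^2({\cal X}_T)$ converge to
$\Phi$ in $L^2$.}
\medskip

One can always take $\Phi_\eps=\Ex(\Phi|{\cal X}_T)$. In a general filtration
equation \eqref{bw} reads
\begin{align}\label{hid}
\dd Z_t=-F(t,Y_t,Z_t,s_t)\,\dd t+s_t\cdot\dd V_t+\dd M^\perp_t,\qquad Z_T=\Phi,
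\end{align}
where $M^\perp$ is a martingale orthogonal to $V$ with $M^\perp_0=0$. It has a
unique square integrable solution \cite[Section 5]{EPQ}.

The innovation process is defined by $\dd X=\hat Y\dd t+\eps\,\dd\bar W$. Write
$\hat h_t=\Ex(h_t|{\cal X}_t)$ for any process $h$. By the theorems of
Fujisaki, Kallianpur and Kunita \cite{FKK}, $\bar W$ is a Wiener process, every
square integrable ${\cal X}_t$-martingale is a constant plus an integral with
respect to $\bar W$, and
\begin{align}\label{fkk}
\dd\hat Y_t=\hat S_t\,\dd t+\eps^{-1}\gamma_t\,\dd\bar W_t .
\end{align}
Hence the equation
\begin{align}\label{inn}
\dd Z^\eps_t=-F(t,\hat Y_t,Z^\eps_t,s^\eps_t)\,\dd t+s^\eps_t\cdot\dd\bar W_t,
\qquad Z^\eps_T=\Phi_\eps,
\end{align}
has a unique observable square integrable solution, and $Z^\eps_0$ is
non-random.

\begin{theorem}\label{T3}
Let conditions ${\cal C}$ hold. Then $\|\gamma/\eps-\beta\|\to0$, and
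$\bar W_t\to V_t$ in $L^2$ for every $t$. The convergence
\begin{align}\label{conv}
\|Z^\eps-Z\|+\|s^\eps-s\|\longrightarrow0
\end{align}
holds if and only if $M^\perp=0$ and $Z_0$ is non-random.
\end{theorem}

\begin{proof}
The process $X$ converges uniformly to $\int_0^\cdot Y\dd r$, which generates
the same filtration as $Y$. Approximating by bounded continuous functionals, we
get $\Ex(\eta|{\cal X}_t)\to\eta$ in $L^2$ for every square integrable
$\sigma(Y_r,r\le t)$-measurable $\eta$. Hence $\|\hat h-h\|\to0$ for every
${\cal F}_t$-predictable $h\in L^2(\mu)$. By \eqref{fkk}, for every $t$,
\begin{align}\label{mart}
\int_0^t\eps^{-1}\gamma\,\dd\bar W\longrightarrow\int_0^t\beta\,\dd V
\qquad\mbox{in }L^2 .
\end{align}
So $\|\gamma/\eps\|\to\|\beta\|$. By Theorem \ref{T1}, $\gamma/\eps\to\beta$ in
measure, and therefore in $L^2(\mu)$.

We claim that, for every ${\cal F}_t$-predictable $h\in L^2(\mu)$, all
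observable $h^\eps\to h$ in $L^2(\mu)$ and every $t$,
\begin{align}\label{int}
\int_0^th^\eps\cdot\dd\bar W\longrightarrow\int_0^th\cdot\dd V
\qquad\mbox{in }L^2 .
\end{align}
By the It\^o isometry the choice of $h^\eps$ is irrelevant. Taking
$h^\eps=\hat h$, we see that the processes $h$ satisfying \eqref{int} form a
closed subspace. Let $h={\bf 1}_{(t_1,t_2]}\beta\eta$, where $\eta$ is a
bounded $\sigma(Y_r,r\le t_1)$-measurable vector. Then \eqref{int} follows from
\eqref{mart}, with
$h^\eps={\bf 1}_{(t_1,t_2]}\eps^{-1}\gamma\,\Ex(\eta|{\cal X}_{t_1})$. Such $h$
span a dense subspace because $\beta$ is invertible. This proves the claim, and
constant $h$ gives $\bar W_t\to V_t$.

Suppose that $M^\perp=0$ and $Z_0$ is non-random. Put $F_t=F(t,Y_t,Z_t,s_t)$ and
\[
\tilde Z_t=Z_0-\int_0^t\hat F_r\,\dd r+\int_0^t\hat s_r\cdot\dd\bar W_r .
\]
By \eqref{int}, $\tilde Z_t\to Z_t$ in $L^2$ for every $t$, and so
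$\|\tilde Z-Z\|\to0$. The observable pair $(\tilde Z,\hat s)$ solves
\eqref{inn} with the terminal value perturbed by $\tilde Z_T-\Phi_\eps$ and the
driver perturbed by $\hat F-F(\cdot,\hat Y,\tilde Z,\hat s)$. Both
perturbations tend to zero in $L^2$. The constant in the a priori estimate
\cite[Proposition 2.1]{EPQ} depends only on $T$ and the Lipschitz constant of
$F$, so \eqref{conv} follows.

Conversely, suppose \eqref{conv}. By \eqref{int}, \eqref{inn} and \eqref{hid},
the constants $Z^\eps_0$ converge in $L^2$ to
$\Phi+\int_0^TF_t\,\dd t-\int_0^Ts\cdot\dd V=Z_0+M^\perp_T$. This variable is
therefore constant. Conditioning on ${\cal F}_0$ shows that $Z_0$ is constant
and $M^\perp=0$.
\end{proof}

Suppose that \eqref{fw} is a stochastic differential equation, possibly path
dependent, whose solution is unique in law. Then $V$ has the representation
property and ${\cal F}_0$ is trivial \cite[Section III.4]{JS}. So under
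conditions ${\cal C}$ the convergence \eqref{conv} holds for all $F$ and
$\Phi$. It fails, for example, when $Y=\beta V$ with a bounded non-degenerate
random constant $\beta>0$, $F=0$ and $\Phi=|Y_T|^2$.

Finally, let the future volatility be unknown as well. One may then take the
worst case over the laws of $Y$, penalizing each law by the information that
the observations would give against a reference model.

\begin{corollary}\label{C4}
Let $\vartheta\in\Theta$ and $c>0$. Let ${\cal Q}_0$ be a nonempty closed
subset of ${\cal Q}$, and let $\Phi$ be a bounded continuous functional of the
path. Then
\[
\sup_{Q\in{\cal Q}_0}\left\{\Ex_Q\Phi(Y)-c\,\eps H_\eps(Q,\vartheta)\right\}
\longrightarrow\max_{Q\in{\cal Q}_0}\Ex_Q\left[\Phi(Y)-c\,G(\vartheta)\right].
\]
\end{corollary}

\begin{proof}
For the lower bound fix $Q$ and use \eqref{kl}. For the upper bound take a
convergent subsequence of almost maximizing laws and use \eqref{gam}. Its limit
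attains the maximum.
\end{proof}

\section{Discussion}

Take for ${\cal Q}_0$ the martingale laws in ${\cal Q}$. The limit in Corollary
\ref{C4} is then a volatility control problem, of the kind described by second
order BSDE \cite{STZ}. For $d=1$ and $\Phi=\Phi(Y_T)$ its Bellman equation is
\[
U'_t+\sup_{0\le\beta\le\Lambda}\left\{\frac{\beta^2}2\,U''_{yy}
-\frac{c\,(\beta-b(t,y))^2}{4b(t,y)}\right\}=0 .
\]
For $\eps>0$ all the laws of the observations are equivalent, whereas the limit
problem ranges over mutually singular laws. The penalty which connects the two
is the contrast used in \cite{CK} as an identifiability condition.

The results have the following limits. Theorem \ref{T1} is integrated over
time. It cannot hold at every fixed $t$, since $Y$ may jump at that instant and
$\beta$ is defined only almost everywhere. It gives no rate and is not claimed
to be uniform in the law of $Y$. Theorem \ref{T2} does not cover signals with
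jumps or models with additional hidden factors. Corollary \ref{C3} takes $U$ as
known. The other term of the error in \cite{CK}, caused by the estimation of
$U$, requires a model linking past and future volatility and is not studied
here.

\end{document}
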